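# A Short Proof of Directional Optimality for Modifier Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Directional Modifier Adaptation optimizes a plant using an inaccurate model and plant derivatives measured in a few privileged directions. Its main guarantee, due to Costello, François and Bonvin, is that a limit of the inputs is a Karush–Kuhn–Tucker (KKT) point of the plant problem restricted to those directions. This note derives the guarantee from one identity: along the privileged directions, the limiting modified model differs from the plant by a first-order Taylor remainder. The hypotheses are those of the original proof, namely continuously differentiable functions, exact measurements and directional derivatives, and the KKT conditions for the limiting modified problem. The last hypothesis is absent from the original statement, and an example shows that it cannot be dropped. Without it, the Fritz John conditions still hold.

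## 1 Introduction

The inputs that are optimal for a process model are seldom optimal for the process. Real-Time Optimization (RTO) uses plant measurements to close this gap. Roberts (1979) did so by correcting the gradient of the model cost. In Modifier Adaptation (MA), affine corrections are added to the cost and the constraints, and the KKT conditions of the corrected model match those of the plant upon convergence (Marchetti et al., 2009). The field is surveyed by Marchetti et al. (2016).

Since full plant gradients are expensive to measure, Costello et al. (2016) introduced Directional Modifier Adaptation (D-MA), which measures derivatives along a chosen subspace only. Their main result, Theorem 3.1, gives plant optimality within that subspace upon convergence. They prove it by writing out the KKT conditions of the modified problem and substituting, in turn, the modifiers, the gradient estimates and the directional derivatives. (All references to their numbering are to the preprint of December 28, 2014.) Later work has addressed the selection of the directions (Singhal et al., 2017; Rodrigues et al., 2022).

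The principle behind all such results is first-order consistency between model and plant, and it is not new here. It appears in process optimization (Biegler et al., 1985) and in surrogate-based optimization (Alexandrov et al., 2000), where additive Taylor corrections are standard (Eldred et al., 2004). The closest argument to the one below is that of Bunin (2014, Theorem 1), who treats unconstrained, unfiltered MA with full gradients in two sentences, by observing that criticality depends only on first derivatives. The device of adding an inconsequential constant to the cost is also used there.

This note shows that an argument of that length suffices with constraints, filters and privileged directions. The idea is to restrict the *functions* to the privileged subspace before writing any optimality condition. The resulting treatment has the following features:

1. *One identity* replaces the original Equations (3.11)–(3.18). The cost and constraints are handled together, and no KKT equation has to be rearranged. The limits of the modifiers, stated in the original Equations (3.8)–(3.10), are derived from convergence of the inputs alone.

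2. *The hypotheses are explicit.* The original proof takes for granted that the limit is a KKT point of the limiting modified problem. The KKT conclusion is proved here under that same premise, and it is false without it. The Fritz John conclusion needs no such premise.

3. *The companion result* on the choice of directions (Theorem 3.2 of Costello et al.) becomes a short estimate. As in the original proof, it holds up to second-order terms in the parameter error.

Section 2 sets up the algorithm, and Section 3.1 proves the main theorem. The rest of Section 3 and the examples of Section 4 are complements on which that proof does not depend. Section 5 concludes.

## 2 RTO via Directional Modifier Adaptation

### 2.1 Problem formulation

Stack the cost and the $n_g$ constraints of the plant and of the nominal model, and let $\mathbf e$ be their mismatch:

$$
\mathbf f_{\rm p}=\begin{bmatrix}\phi_{\rm p}\\ \mathbf g_{\rm p}\end{bmatrix},\qquad
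\mathbf f=\begin{bmatrix}\phi(\cdot,\boldsymbol\theta_0)\\ \mathbf g(\cdot,\boldsymbol\theta_0)\end{bmatrix},\qquad
\mathbf e=\mathbf f_{\rm p}-\mathbf f .
$$

These maps are assumed continuously differentiable on $\mathbb R^{n_u}$. The symbol $\nabla$ denotes the Jacobian, so gradients are rows. Any stacked map $\mathbf h=(h_0,\hat{\mathbf h})$ defines the problem of minimizing $h_0$ subject to $\hat{\mathbf h}\le\mathbf 0$.

**Definition 2.1 (Multiplier).** *A multiplier of $\mathbf h$ at $\mathbf v$ is a nonzero vector $\boldsymbol\mu=(\mu_0,\boldsymbol\nu)\ge\mathbf 0$ such that*

$$
\hat{\mathbf h}(\mathbf v)\le\mathbf 0,\qquad \boldsymbol\nu^T\hat{\mathbf h}(\mathbf v)=0,\qquad \boldsymbol\mu^T\nabla\mathbf h(\mathbf v)=\mathbf 0. \tag{2.1}
$$

*The point $\mathbf v$ is a Fritz John point if it has a multiplier, and a KKT point if it has one with $\mu_0=1$.*

The privileged directions are the columns of an $n_u\times n_r$ matrix $\mathbf U$, which may have any rank. The orthogonal projector onto their span is $\mathbf P=\mathbf U\mathbf U^+$, and $\mathbf P\mathbf U=\mathbf U$.

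### 2.2 The algorithm and its limit

Throughout, measurements are noise-free and the directional derivatives $\nabla\mathbf f_{\rm p}\mathbf U$ are exact. The gradient estimate of D-MA is then

$$
\nabla\mathbf f_{\rm E}:=\nabla\mathbf f\,(\mathbf I-\mathbf P)+(\nabla\mathbf f_{\rm p}\mathbf U)\mathbf U^+=\nabla\mathbf f+\nabla\mathbf e\,\mathbf P .
$$

**Algorithm: Directional Modifier Adaptation (Costello et al., 2016)**

The modified model at iteration $k$ is

$$
\mathbf f_{{\rm m},k}(\mathbf u):=\mathbf f(\mathbf u)+\boldsymbol\epsilon_k+\boldsymbol\Lambda_k(\mathbf u-\mathbf u_k). \tag{2.2}
$$

Starting from any $\mathbf u_0$, $\boldsymbol\epsilon_0$ and $\boldsymbol\Lambda_0$, repeat for $k=1,2,\dots$:

1. Take as $\mathbf u_k$ a local or global minimizer of the problem defined by $\mathbf f_{{\rm m},k-1}$.

2. Update $\boldsymbol\epsilon_k$ and $\boldsymbol\Lambda_k^T$ by filtering $\mathbf e(\mathbf u_k)$ and $(\nabla\mathbf e(\mathbf u_k)\mathbf P)^T$, respectively. That is, each cost or constraint block $\mathbf x_k$ of the modifiers obeys

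$$
\mathbf x_k=(\mathbf I-\mathbf K)\mathbf x_{k-1}+\mathbf K\,\mathbf b(\mathbf u_k), \tag{2.3}
$$

where $\mathbf b$ is the corresponding block of $\mathbf e$ or $(\nabla\mathbf e\,\mathbf P)^T$. Each block has its own fixed filter matrix $\mathbf K$, with eigenvalues in $(0,1]$.

The cost component of $\boldsymbol\epsilon_k$, for which we take $\mathbf K=1$, does not appear in the original algorithm. It shifts the cost by a constant and so changes neither the iterates nor the multipliers.

**Lemma 2.1 (Limiting Modified Model).** *If $\mathbf u_k\to\mathbf u_\infty$, then $\boldsymbol\epsilon_k\to\mathbf e(\mathbf u_\infty)$ and $\boldsymbol\Lambda_k\to\nabla\mathbf e(\mathbf u_\infty)\mathbf P$. Hence $\mathbf f_{{\rm m},k}$ tends to*

$$
\mathbf f_{{\rm m},\infty}(\mathbf u):=\mathbf f(\mathbf u)+\mathbf e(\mathbf u_\infty)+\nabla\mathbf e(\mathbf u_\infty)\mathbf P(\mathbf u-\mathbf u_\infty). \tag{2.4}
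$$

*Proof.* By (2.3),

$$
\mathbf x_k-\mathbf b(\mathbf u_\infty)=(\mathbf I-\mathbf K)^k\big(\mathbf x_0-\mathbf b(\mathbf u_\infty)\big)+\sum_{j=0}^{k-1}(\mathbf I-\mathbf K)^j\mathbf K\big(\mathbf b(\mathbf u_{k-j})-\mathbf b(\mathbf u_\infty)\big).
$$

The spectral radius of $\mathbf I-\mathbf K$ is below one, so $\sum_j\|(\mathbf I-\mathbf K)^j\|<\infty$. Since $\mathbf b$ is continuous, the right side tends to zero by dominated convergence. □

If convergence of the algorithm is understood to include the modifiers, as in the original proof, this computation is unnecessary. The limit of (2.3) then reads $\mathbf K(\mathbf x_\infty-\mathbf b(\mathbf u_\infty))=\mathbf 0$, and $\mathbf K$ is invertible.

## 3 Optimality in the Privileged Directions

### 3.1 The main theorem

**Theorem 3.1 (Directional Optimality upon Convergence).** *Under the assumptions of Section 2, let $\mathbf u_k\to\mathbf u_\infty$. Then every multiplier of $\mathbf f_{{\rm m},\infty}$ at $\mathbf u_\infty$ is a multiplier at $\mathbf r=\mathbf 0$ for the restricted plant problem*

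$$
\min_{\mathbf r}\ \phi_{\rm p}(\mathbf u_\infty+\mathbf U\mathbf r)\qquad\text{s.t.}\quad\mathbf g_{\rm p}(\mathbf u_\infty+\mathbf U\mathbf r)\le\mathbf 0. \tag{3.1}
$$

*In particular, if $\mathbf u_\infty$ is a KKT point of the limiting modified problem, then $\mathbf r=\mathbf 0$ is a KKT point of (3.1).*

*Proof.* By (2.4) and $\mathbf P\mathbf U=\mathbf U$,

$$
\mathbf f_{{\rm m},\infty}(\mathbf u_\infty+\mathbf U\mathbf r)-\mathbf f_{\rm p}(\mathbf u_\infty+\mathbf U\mathbf r)
=\mathbf e(\mathbf u_\infty)+\nabla\mathbf e(\mathbf u_\infty)\mathbf U\mathbf r-\mathbf e(\mathbf u_\infty+\mathbf U\mathbf r)=o(\|\mathbf r\|). \tag{3.2}
$$

The two functions of $\mathbf r$ on the left thus have the same value and Jacobian at $\mathbf r=\mathbf 0$, and hence the same multipliers there. A multiplier of $\mathbf f_{{\rm m},\infty}$ at $\mathbf u_\infty$ is a multiplier of the first of them, because the substitution $\mathbf u=\mathbf u_\infty+\mathbf U\mathbf r$ keeps the value and multiplies the Jacobian on the right by $\mathbf U$. □

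The last sentence of the theorem is Theorem 3.1 of Costello et al. (2016). Its premise is precisely their Equations (3.12)–(3.14), which they assert without proof. The plant-model mismatch is arbitrary, and no convexity or constraint qualification is imposed on the plant.

### 3.2 Existence of multipliers

The premise just mentioned does not follow from convergence, as Section 4.1 shows. A standard compactness argument identifies what does follow. It uses the theorem of John (1948): *a local minimizer of a continuously differentiable function under finitely many continuously differentiable inequality constraints is a Fritz John point.*

Recall that the Mangasarian–Fromovitz constraint qualification (MFCQ) holds at a feasible point if some direction has a negative product with the gradient of every active constraint (Mangasarian and Fromovitz, 1967).

**Proposition 3.1 (Multipliers at the Limit).** *Under the assumptions of Section 2, let $\mathbf u_k\to\mathbf u_\infty$. Then $\mathbf r=\mathbf 0$ is a Fritz John point of (3.1). It is a KKT point if MFCQ holds either for the limiting modified problem at $\mathbf u_\infty$ or for (3.1) at $\mathbf r=\mathbf 0$.*

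*Proof.* By John's theorem, $\mathbf f_{{\rm m},k-1}$ has a multiplier $\boldsymbol\mu_k$ at $\mathbf u_k$, which we scale to unit norm. By (2.2) and Lemma 2.1, the value and Jacobian of $\mathbf f_{{\rm m},k-1}$ at $\mathbf u_k$ tend to those of $\mathbf f_{{\rm m},\infty}$ at $\mathbf u_\infty$. Passing to the limit in (2.1), any cluster point $\boldsymbol\mu=(\mu_0,\boldsymbol\nu)$ of $(\boldsymbol\mu_k)$ is a multiplier of $\mathbf f_{{\rm m},\infty}$ at $\mathbf u_\infty$. By Theorem 3.1, it is also a multiplier for (3.1).

Suppose that MFCQ holds for either problem, with direction $\mathbf d$. If $\mu_0=0$, then $\boldsymbol\nu\ge\mathbf 0$ is nonzero and supported on the active constraints. This gives $\boldsymbol\mu^T\nabla\mathbf h\,\mathbf d<0$ for the stacked map $\mathbf h$ of that problem, contradicting (2.1). Thus $\mu_0>0$, and $\boldsymbol\mu/\mu_0$ is the required multiplier. □

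### 3.3 Selection of the privileged directions

Suppose now that the mismatch is parametric, so that the plant is the model with parameters $\boldsymbol\theta_{\rm p}=\boldsymbol\theta_0+\Delta\boldsymbol\theta$. Write $\mathbf z=(\mathbf u,\boldsymbol\nu)$, and let

$$
\mathbf G(\mathbf z,\boldsymbol\theta)=\big(\nabla\phi(\mathbf u,\boldsymbol\theta)+\boldsymbol\nu^T\nabla\mathbf g(\mathbf u,\boldsymbol\theta)\big)^T
$$

be the gradient of the Lagrangian with respect to $\mathbf u$. Let $\mathbf z_0$ be a KKT pair of the nominal model, and $\mathbf z_{\rm p}=(\mathbf u_{\rm p}^*,\boldsymbol\nu_{\rm p}^*)$ a KKT pair of the plant.

**Theorem 3.2 (Directions for Small Parametric Mismatch).** *Suppose that $\partial_{\boldsymbol\theta}\mathbf G$ exists and is Lipschitz with constant $M$, for the norm $\|\mathbf z\|+\|\boldsymbol\theta\|$, on a convex open set containing $(\mathbf z_0,\boldsymbol\theta_0)$, $(\mathbf z_{\rm p},\boldsymbol\theta_0)$ and $(\mathbf z_{\rm p},\boldsymbol\theta_{\rm p})$. Choose $\mathbf U=\partial_{\boldsymbol\theta}\mathbf G(\mathbf z_0,\boldsymbol\theta_0)$, and form the modified model (2.4) with $\mathbf u_{\rm p}^*$ in place of $\mathbf u_\infty$. Then $\mathbf z_{\rm p}$ satisfies its feasibility and complementarity conditions exactly, and the stationarity residual $\boldsymbol\rho$ satisfies*

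$$
\|\boldsymbol\rho\|\le M\|\Delta\boldsymbol\theta\|\left(\|\mathbf z_{\rm p}-\mathbf z_0\|+\tfrac12\|\Delta\boldsymbol\theta\|\right). \tag{3.3}
$$

*Proof.* At $\mathbf u_{\rm p}^*$, the modified model has the value of $\mathbf f_{\rm p}$, which gives feasibility and complementarity. Its Jacobian there is $\nabla\mathbf f_{\rm p}\mathbf P+\nabla\mathbf f(\mathbf I-\mathbf P)$. Since $\mathbf G(\mathbf z_{\rm p},\boldsymbol\theta_{\rm p})=\mathbf 0$ and $(\mathbf I-\mathbf P)\mathbf U=\mathbf 0$,

$$
\boldsymbol\rho=(\mathbf I-\mathbf P)\,\mathbf G(\mathbf z_{\rm p},\boldsymbol\theta_0)
=-(\mathbf I-\mathbf P)\int_0^1\big[\partial_{\boldsymbol\theta}\mathbf G(\mathbf z_{\rm p},\boldsymbol\theta_0+t\Delta\boldsymbol\theta)-\mathbf U\big]\Delta\boldsymbol\theta\,dt .
$$

The bracket has norm at most $M(\|\mathbf z_{\rm p}-\mathbf z_0\|+t\|\Delta\boldsymbol\theta\|)$, and $\|\mathbf I-\mathbf P\|\le1$. □

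The proof of Theorem 3.2 in Costello et al. (2016) assumes $\|\mathbf z_{\rm p}-\mathbf z_0\|=\mathcal O(\|\Delta\boldsymbol\theta\|)$, in which case (3.3) gives $\boldsymbol\rho=\mathcal O(\|\Delta\boldsymbol\theta\|^2)$. That proof goes on to call $\mathbf u_{\rm p}^*$ a fixed point, after neglecting second-order terms and assuming that the stationary point is a minimizer. Section 4.2 shows that the neglected term can be nonzero.

## 4 Illustrative Examples

In both examples, $\mathbf u=(x,y)$ and the privileged subspace is the $x$-axis.

### 4.1 A limit that is not a KKT point

Take $\mathbf U=(1,0)^T$ and

$$
\phi_{\rm p}=\phi=x+y^2,\qquad g_{\rm p}=x^2+y,\qquad g=x^2-1 .
$$

Start with zero modifiers, and give the constraint offset the filter gain $1/2$. The mismatch $\mathbf e=(0,1+y)$ does not depend on $x$, so $\boldsymbol\Lambda_k=\mathbf 0$ for all $k$. By induction, the modified constraint at iteration $k$ is $x^2-2^{-k}\le0$, and

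$$
\mathbf u_{k+1}=(-2^{-k/2},\,0)\ \longrightarrow\ (0,0).
$$

Problem (3.1) is therefore to minimize $r$ subject to $r^2\le0$. Its stationarity condition at $r=0$ forces $\mu_0=0$, so $r=0$ is not a KKT point.

Here the plant problem and every subproblem are convex and strictly feasible, and each subproblem has a unique solution. Even these properties do not give the KKT conclusion. The original statement must therefore be read together with the premise used in its proof.

### 4.2 The second-order residual

Take no constraints, $\phi=\tfrac12(x-\theta)^2+\tfrac12(y-\theta^2)^2$ and $\theta_0=0$. Then $\mathbf U=(-1,0)^T$, and the plant optimum is $(\theta_{\rm p},\theta_{\rm p}^2)$. The modified cost formed there is $\tfrac12(x^2+y^2)-\theta_{\rm p}x$, up to a constant. Its minimizer is $(\theta_{\rm p},0)$, and $\|\boldsymbol\rho\|=\theta_{\rm p}^2$. Hence the plant optimum is not an exact fixed point for any $\theta_{\rm p}\ne0$, and the second order in (3.3) cannot be improved.

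## 5 Conclusions

With exact measurements and directional derivatives, the limiting D-MA correction is the first-order Taylor polynomial of the plant-model mismatch on the privileged affine subspace. This fact transfers every multiplier of the limiting modified problem to the restricted plant problem. A limit of the inputs is thus always a directional Fritz John point, and it is a directional KKT point under the premise of the original proof or under MFCQ.

The original proof was already elementary and rests on the same consistency principle, so the gain is one of length and transparency. Whether the iterates converge, and how noise affects them, are not addressed here.
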